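\documentclass[reqno]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\G}{{\mathcal G}}
\newcommand{\Lam}{{\mathcal L}}
\newcommand{\M}{{\mathcal M}}
\newcommand{\F}{{\mathcal F}}
\newcommand{\PP}{{\mathcal P}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\Q}{{\mathbb Q}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Nm}{Nm}
\DeclareMathOperator{\Sel}{Sel}
\providecommand{\keywords}[1]{\textbf{\textit{Keywords---}} #1}

\begin{document}

\title{How late the order of BIBD-extended designs stabilizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Take the binary designs with $v$ treatments and $b$ blocks of size $k$, and
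append to each of them the same number of copies of a balanced incomplete block
design (BIBD). Cakiroglu and Cameron showed that, once there are enough copies,
the $A$- and $D$-criteria rank the extended designs in one fixed way, the stable
order. For regular graph designs (RGDs) of degree $\delta$, computations in
small cases found that a concurrence of $\delta+1$ was always enough.

We show that in general far more is needed. For fixed $v$ and $k$ with
$2\le k\le v-2$, the number of copies required for the whole ranking to
stabilize has exact order $b^{v-1}$ as $b\to\infty$, for both criteria. The same
order is required even for the two criteria to agree with each other. For RGDs
with $3\le\delta\le (v-1)/2$, $v\delta$ even and $v\ge5000$, the concurrence
required lies between $\delta^{v/200}/(4v)$ and $\delta^{v-1}$. It is thus
exponential in $v$ already for cubic graphs, and as large as $v^{\Theta(v)}$ for
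dense ones. These lower bounds concern the ranking of all designs; the designs
that attain them are not claimed to be optimal.

\keywords{$A$-criterion, $D$-criterion, BIBD-extended design, Stable order,
Regular graph design, Laplacian spectrum, Hadamard matrix}
\end{abstract}

\section{Introduction and Preliminaries}\label{intro}

An experimenter who compares $v$ treatments in $b$ blocks of size $k<v$ has to
choose between many allocations of treatments to blocks. When a balanced
incomplete block design (BIBD) is available, all the usual criteria recommend it
\cite{Kie75}. Otherwise the criteria may disagree, and a design that is better
than a rival may become worse when both are enlarged by the same BIBD. Both
difficulties disappear after sufficiently many such enlargements. The subject of
this paper is how many are necessary.

We use the notation of Cakiroglu and Cameron \cite{CC19}. All designs are
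\emph{binary}: the blocks are $k$-subsets of the treatments, and may be
repeated. The \emph{concurrence} of two treatments is the number of blocks
containing both. For a block $B$, let $L_B$ be the $v\times v$ Laplacian matrix
of the complete graph on $B$. The \emph{Laplacian matrix} $L$ of a design is the
sum of the $L_B$ over its blocks, and $\Lam(v,b,k)$ is the set of all these
matrices. The \emph{non-trivial eigenvalues} $\rho_1,\ldots,\rho_{v-1}$ of $L$
are its eigenvalues on the vectors with sum zero. They lie in $[0,bk]$, their
sum is $bk(k-1)$, and they are all positive exactly when the design is
\emph{connected}. We write $S_j(L)$ for their $j$th elementary symmetric
polynomial, which is an integer.

Appending copies of a BIBD raises all concurrences by the same number $y$, and
all non-trivial eigenvalues by $vy$. The resulting \emph{BIBD-extended} design
has $A$- and $D$-values
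\[
A(y,L)=\frac{v-1}{\sum_{i}(vy+\rho_i)^{-1}},\qquad
D(y,L)=\prod_{i}(vy+\rho_i)=\sum_{j=0}^{v-1}S_j(L)(vy)^{v-1-j},
\]
and larger values are better. We treat $y$ as a real variable. Every multiple of
$\binom{v-2}{k-2}$ is realized by copies of the design of all $k$-subsets, so for
fixed $v$ and $k$ the number of copies has the same order of magnitude as $y$.

The \emph{stable order} is the lexicographic order of $(S_1,\ldots,S_{v-1})$:
we write $L'\prec L$ if $S_l(L')<S_l(L)$ at the first index $l$ where the two
sequences differ. By \cite[Corollary 2.1]{CC19}, both criteria follow this order
when $y$ is large. The best constant in that corollary for the $D$-criterion is
\[
y_0^D(v,b,k)=\inf\{y_0\ge0: D(y,L')<D(y,L)\text{ for all }y>y_0
\text{ and all }L'\prec L\},
\]
where $L,L'\in\Lam(v,b,k)$. We define $y_0^A(v,b,k)$ in the same way.

A \emph{regular graph design} (RGD) has concurrence $x+1$ on the edges of a
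simple $\delta$-regular graph $\G$, and concurrence $x$ on all other pairs. If
$L_\G$ is the Laplacian matrix of $\G$, its values are $A(x,L_\G)$ and
$D(x,L_\G)$. Let $x_0^A(v,\delta)$ and $x_0^D(v,\delta)$ be the thresholds
obtained as above when $L$ and $L'$ range over the Laplacian matrices of
connected simple $\delta$-regular graphs on $v$ vertices. Up to rounding, these
are the quantities introduced by Cakiroglu \cite{Cak18}.

Lexicographic comparison of designs with many blocks goes back to Constantine
\cite{Con86}. Cheng \cite{Che92} proved that, for large numbers of blocks, $A$-
and $D$-optimal designs are RGDs when these exist, as John and Mitchell
\cite{JM77} had conjectured for all numbers of blocks. Explicit bounds for the
first two steps of the stable order are given in \cite[Propositions 2.6 and
4.1]{CC19}. Apart from factors depending only on $v$, they are $(b(k-1))^{v-1}$
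for the comparison by $S_2$, and $(2\delta)^{v-1}$ for the comparison of RGDs by
$S_3$. The authors expect that both can be lowered, and point to the exact
computations of \cite{Cak18}. These cover a range of cases with $v\le20$, and in
each of them the \emph{entire} order is stable from $x=\delta+1$ on. The largest
threshold found there is $6$. We know of no earlier lower bound for these
thresholds that is superpolynomial in $v$, or whose exponent in $b$ grows with $v$.

We show that, for the entire order, bounds of the shapes found in \cite{CC19}
cannot be avoided. Section \ref{upper} contains a short upper bound. In Section
\ref{general} we match it: for fixed $v,k$ with $2\le k\le v-2$ there is a
$c>0$ such that, for all large $b$,
\[
c\,b^{v-1}\le y_0^A(v,b,k),\ y_0^D(v,b,k)\le (bk/2)^{v-1}.
\]
The proof is not constructive, and rests on a count of Laplacian spectra by
algebraic number theory. In Section \ref{RGD} we give an elementary construction
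for RGDs. If $v\ge5000$, $v\delta$ is even and
$\delta_*=\min\{\delta,v-1-\delta\}\ge3$, it yields
\[
\frac{\delta_*^{\,v/200}}{4v}\le x_0^A(v,\delta),\ x_0^D(v,\delta)
\le\delta_*^{\,v-1}.
\]
We also show that, for large $v$, these graphs give designs for every fixed
block size allowed by the divisibility conditions.

\section{An upper bound for the $A$- and $D$-thresholds}\label{upper}

Both criteria can be read off from the single function $F(y)=D(y,L)/D(y,L')$.
Since $\frac{d}{dy}\log D(y,L)=v(v-1)/A(y,L)$, we have
\begin{equation}\label{ratio}
D(y,L')<D(y,L)\iff F(y)>1,\qquad A(y,L')<A(y,L)\iff F'(y)<0,
\end{equation}
and the same holds with all inequalities reversed. We expand $\log F$ in power
sums of the eigenvalues, as is done for spanning trees in \cite{PR02}.

\begin{lemma}\label{lemma upper}
Let $L'\prec L$ be Laplacian matrices which first differ in $S_l$, where
$l\ge2$. Suppose that the non-trivial eigenvalues of both lie in an interval
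$[c-\sigma,c+\sigma]$ with $c\ge\sigma\ge1$. Then $A(y,L')<A(y,L)$ and
$D(y,L')<D(y,L)$ for all $y\ge\sigma^{\min\{l+1,v-1\}}$.
\end{lemma}
\begin{proof}
As $F(y)\to1$, it suffices to show that $F'<0$ on this range. Put
$e=S_l(L)-S_l(L')\ge1$. If $l=v-1$, then $F=1+e/D(y,L')$ and this is clear.
Otherwise let $s=vy+c$ and $\Delta_j=\sum_i(\rho_i-c)^j-\sum_i(\rho_i'-c)^j$, so
that $|\Delta_j|\le2(v-1)\sigma^j$. The series
$\log F=\sum_j(-1)^{j-1}\Delta_j/(js^j)$ converges for $s>\sigma$, and its first
non-zero term is $es^{-l}$. Since $s-\sigma\ge vy\ge v\sigma^{l+1}$,
\[
s^{l+1}\frac{d}{ds}\log F\le-le+\frac{2(v-1)\sigma^{l+1}}{s-\sigma}<0.\qedhere
\]
\end{proof}

\begin{corollary}\label{corollary upper}
Both $y_0^A(v,b,k)$ and $y_0^D(v,b,k)$ are at most $(bk/2)^{v-1}$. If
$\delta_*\ge1$, both $x_0^A(v,\delta)$ and $x_0^D(v,\delta)$ are at most
$\delta_*^{\,v-1}$.
\end{corollary}
\begin{proof}
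In each class $S_1$ is constant. In the first case use the interval $[0,bk]$. In
the second use $[0,2\delta_*]$ if $\delta=\delta_*$, and otherwise, by taking
complements, $[v-2\delta_*,v]$.
\end{proof}

By Lemma \ref{lemma upper}, a very late change of order is possible only between
designs that agree in many of the $S_j$. In particular, the lower bounds below
do not apply to the comparisons by $S_2$ and $S_3$ alone. Our task is to find
designs which agree in many coefficients, then differ very little in one, and
very much in the next.

\section{The $A$- and $D$-thresholds in $\Lam(v,b,k)$, $2\le k\le v-2$}
\label{general}

Throughout this section $v$ and $k$ are fixed with $2\le k\le v-2$, and
\[
n=v-1\ge3,\qquad N=\frac{n(n+1)}2,\qquad m=k(k-1)\binom vk .
\]
Note that $m=v(v-1)\binom{v-2}{k-2}$ is divisible by $2$ and by $v$. The vector
$(S_2,\ldots,S_n)$ of a design lies in a box with $O(b^{N-1})$ integer points.
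We will show that a positive proportion of these points occur. The pigeonhole
principle will then supply the pair of designs that we want.

Let $V\subset\Q^v$ be the space of vectors with sum zero, with the standard
inner product. The lattice $\Lambda_0=V\cap\Z^v$ has determinant $v$. We
identify the symmetric matrices with zero row sums with the self-adjoint
operators on $V$, and always take characteristic polynomials on $V$. Let $\M$ be
the set of integer combinations of the matrices $L_B$. Its elements map
$\Lambda_0$ into itself. A subscript $q$ on a space or a lattice denotes its
completion at $q$.

Besides standard facts on lattices \cite{Cas59}, quadratic forms \cite{OM63} and
class field theory \cite{CF67}, we use two results. The first shows in
particular that $\M$ has full rank $N$.

\begin{theorem}[\cite{GJ73,Wil73}]\label{GJW}
For $2\le k\le v-2$, a symmetric integer matrix with zero row sums lies in $\M$
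if and only if its diagonal entries are divisible by $k-1$ and its trace is
divisible by $k(k-1)$.
\end{theorem}

For $f=X^n+c_1X^{n-1}+\cdots+c_n$, let $\Delta(f)$ be the discriminant and let
$H(f)=\max_i|c_i|^{1/i}$.

\begin{theorem}[{\cite[Theorems 1.1 and 4.1]{BSW22}}]\label{BSW}
For each prime $q$, let $\Sigma_q$ be a set of monic polynomials of degree $n$
over $\Z_q$, defined by congruences modulo a power of $q$. Suppose that
$\Sigma_q=\{f:q^2\nmid\Delta(f)\}$ for all but finitely many $q$. The number of
monic integer polynomials of degree $n$ with only real roots and $H(f)<W$ that
lie in every $\Sigma_q$ is
\[
\Bigl(C_n\prod_q\mathrm{vol}(\Sigma_q)+o(1)\Bigr)W^N\qquad(W\to\infty),
\]
where $C_n>0$ depends only on $n$. Moreover,
$\prod_q\mathrm{vol}\{f:q^2\nmid\Delta(f)\}>0$.
\end{theorem}

We obtain a symmetric matrix with a given characteristic polynomial from a trace
form on an ideal. This is a classical method; see \cite{Ben68,Est92}. The
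obstruction to it lies in a ray class group modulo squares. We control this
group on average by counting pairs of symmetric matrices with congruence
conditions, an idea taken from Bhargava and Gross \cite{BG13} and Siad
\cite{Sia20}. We need only an upper bound, and prove it directly. For counts of
characteristic polynomials of integer matrices that need not be symmetric, see
\cite{ALPS22,MS23}.

\subsection{A family of polynomials}

Fix $M_0\in\M$ whose characteristic polynomial $f_0$ has distinct roots. The
operators $I,M_0,\ldots,M_0^{n-1}$ on $V$ are linearly independent, so the map
$M\mapsto(\tr M,\ldots,\tr M^n)$ has surjective derivative at $M_0$. By the
$q$-adic implicit function theorem there is a power $m_1\ge m$ of $m$ with the
following property. If $f\equiv f_0\pmod{m_1}$ is monic of degree $n$ and $q$ is
a prime dividing $m$, then $f$ is the characteristic polynomial of some
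$M_q\in\M_q$, and $\Delta(f)$ has the same $q$-adic valuation as $\Delta(f_0)$.

Let $\PP$ be a set of $t\ge1$ primes which exceed $n$ and do not divide $m$, and
let $\Pi$ be their product. Let $\F(W)$ be the set of irreducible monic integer
polynomials $f$ of degree $n$, with all roots in $[-W,W]$, such that
\begin{itemize}
\item $f\equiv f_0\pmod{m_1}$;
\item $q^2\nmid\Delta(f)$ for every prime $q\nmid m$;
\item $f\equiv(X-1)(X-2)\cdots(X-n)\pmod p$ for every $p\in\PP$.
\end{itemize}
The roots of $f$ are at most $2H(f)$ in absolute value. Counting the possible
factors shows that only $O(W^{N-n+1})$ monic integer polynomials of degree $n$
with all roots in $[-W,W]$ are reducible. So Theorem \ref{BSW} gives
\begin{equation}\label{family}
\liminf_{W\to\infty}\ \Pi^nW^{-N}|\F(W)|\ge c_0>0,
\end{equation}
with $c_0$ independent of $\PP$.

For $f\in\F(W)$, let $K=\Q(\theta)=\Q[X]/(f)$, with ring of integers $O_K$. The
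index $\iota=[O_K:\Z[\theta]]$ divides $\Delta(f_0)$, and all its prime factors
divide $m$. For $\beta\in K^*$, multiplication by $\theta$ is self-adjoint for
the form
\[
Q_\beta(\xi,\eta)=\Tr\bigl(\beta\xi\eta/f'(\theta)\bigr)\qquad(\xi,\eta\in K).
\]
By Euler's identities, $\Tr(\theta^j/f'(\theta))$ is $0$ for $0\le j\le n-2$ and
is $1$ for $j=n-1$. Hence $Q_\beta(\xi,\eta)\in\Z$ whenever
$\beta\xi\eta\in\Z[\theta]$, and in the basis $1,\theta,\ldots,\theta^{n-1}$
\begin{equation}\label{det}
\det Q_\beta=(-1)^{n(n-1)/2}\Nm\beta .
\end{equation}

Let $\Sel(f)$ be the finite group of classes in $K^*/K^{*2}$ with even valuation
at every prime ideal not dividing $m$. Let $\Sel'(f)$ consist of those of its
classes that contain no rational number. Each $p\in\PP$ splits in $K$ into the
primes $\mathfrak p_i=(p,\theta-i)$, $i=1,\ldots,n$. Using Hilbert symbols,
define the character
\[
\epsilon_p(\beta)=(p,\beta)_{\mathfrak p_1}(p,\beta)_{\mathfrak p_2}
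\]
of $\Sel(f)$. Here $(p,\beta)_{\mathfrak p_i}=1$ if $\beta$ is a square at
$\mathfrak p_i$, and it is $-1$ otherwise. Finally, put
\[
\Omega(f)=\sum_{\beta\in\Sel'(f)}\Bigl|\frac1t\sum_{p\in\PP}\epsilon_p(\beta)\Bigr| .
\]

\begin{lemma}\label{lemma average}
There is a constant $C$, independent of $\PP$, such that
\[
\limsup_{W\to\infty}\ \Pi^nW^{-N}\sum_{f\in\F(W)}\Omega(f)\le Ct^{-1/2}.
\]
\end{lemma}
\begin{proof}
Implied constants in this proof depend only on $v$, $k$ and $M_0$. We assume
that $W$ is large, and write $w=\log_2W$ and $z_+=\max\{z,0\}$.

\emph{Step 1: a lattice for each pair $(f,\beta)$.}
For each $f\in\F(W)$ and each class in $\Sel'(f)$, fix a representative $\beta$
and a fractional ideal $\mathfrak a$ such that $\beta\mathfrak a^2$ is an
integral ideal dividing $m$. The form $Q_\beta$ is integral on
$\Lambda=\iota\mathfrak a$. By (\ref{det}), its determinant there is
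$\pm\iota^{2n-2}\Nm(\beta\mathfrak a^2)$, which is bounded and prime to $\Pi$.
Define a Euclidean norm by
\[
|\xi|^2=\sum_{\tau:K\to{\mathbb R}}|\tau(\beta/f'(\theta))|\,\tau(\xi)^2 .
\]
Then $|Q_\beta(\xi,\eta)|\le|\xi||\eta|$ and $|\theta\xi|\le W|\xi|$, and
$\Lambda$ has bounded covolume. Let $\mu_1\le\cdots\le\mu_n$ be its successive
minima, attained by independent vectors $\xi_1,\ldots,\xi_n$. We make three
observations.
\begin{enumerate}
\item Subspaces of dimensions $i$ and $n+1-i$ cannot be orthogonal for
$Q_\beta$, so $\mu_i\mu_{n+1-i}\ge1$. Minkowski's second theorem gives
$\prod_i\mu_i=O(1)$, and therefore $\mu_i\mu_{n+1-i}=O(1)$ for each $i$.
\item Since $f$ is irreducible, the span of $\xi_1,\ldots,\xi_i$ is not
invariant under $\theta$ for $1\le i<n$. Hence $\mu_{i+1}\le W\mu_i$.
\item We have $W^{n-2}\mu_1^2\ge1$. Otherwise the integers
$Q_\beta(\theta^j\xi_1,\xi_1)$ would vanish for $0\le j\le n-2$. Euler's
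identities would give $\beta\xi_1^2\in\Q$, contrary to $\beta\in\Sel'(f)$.
\end{enumerate}
Put $a_i=\lceil\log_2\mu_i\rceil$, and call $a=(a_1,\ldots,a_n)$ the
\emph{shape} of $(f,\beta)$. The three observations give
\begin{equation}\label{shape}
\begin{gathered}
0\le a_i+a_{n+1-i}=O(1),\qquad 0\le a_{i+1}-a_i\le w+1,\\
a_n-a_1\le(n-2)w+O(1).
\end{gathered}
\end{equation}

\emph{Step 2: pairs of matrices.}
The lattice $\Lambda$ has a basis with $|e_j|\le n\mu_j$ \cite[Chapter V]{Cas59}.
Fix one, and consider the $\kappa_a=2^{\sum_{i<j}(a_j-a_i)}$ bases
\[
e_j'=e_j+\sum_{i<j}c_{ij}e_i,\qquad c_{ij}\in\Z,\quad 0\le c_{ij}<2^{a_j-a_i}.
\]
They satisfy $|e_j'|\le n^22^{a_j}$. Each gives a pair of symmetric integer
matrices $Q=(Q_\beta(e_i',e_j'))$ and $R=(Q_\beta(\theta e_i',e_j'))$, which lies
in the set ${\mathcal B}_a$ of all such pairs with
\[
|Q_{ij}|\le n^42^{a_i+a_j},\qquad |R_{ij}|\le n^42^{w+a_i+a_j}.
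\]
The pair $(Q,R)$ determines $f$, $\beta$ and the basis. Indeed, $Q^{-1}R$ is the
matrix of $\theta$, so it determines $f$. If two bases, belonging to $\beta$ and
$\beta'$, give the same pair, then the linear map between them commutes with
$\theta$. It is therefore multiplication by some $\gamma\in K^*$, and
$\beta=\beta'\gamma^2$. So $\beta=\beta'$ and $\gamma=\pm1$, and $\gamma=1$
because both bases begin with $e_1$.

\emph{Step 3: the size of ${\mathcal B}_a$.}
We claim that (\ref{shape}) implies
\begin{equation}\label{cusp}
|{\mathcal B}_a|/\kappa_a=O\bigl(W^N2^{-a_n/n^2}\bigr).
\end{equation}
By the symmetry $a_{n+1-i}=-a_i+O(1)$ and the identity $z_+=z+(-z)_+$,
\begin{align*}
\log_2|{\mathcal B}_a|&=\sum_{i\le j}(a_i+a_j)_++\sum_{i\le j}(w+a_i+a_j)_++O(1)\\
&=\sum_{i\le j}(a_i+a_j)_++Nw+\sum_{i\le j}(a_i+a_j-w)_++O(1),\\
\log_2\kappa_a&=\sum_{i,j}(a_j-a_i)_+=\sum_{i,j}(a_i+a_j)_++O(1).
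\end{align*}
Hence $\log_2(|{\mathcal B}_a|/\kappa_a)=Nw-\sum_jE_j+O(1)$, where
\[
E_j=\sum_{i<j}\min\{w,(a_i+a_j)_+\}-(2a_j-w)_+ .
\]
It suffices to show that $E_j\ge-O(1)$ for all $j$, and $E_n\ge a_n/n^2-O(1)$.

If $2a_j\le w$, then $E_j\ge0$. If also $j=n$, the term $i=n-1$ gives
$E_n\ge a_n$, because $n\ge3$ implies $a_{n-1}\ge0$.

Suppose that $2a_j>w$. As $W$ is large, $j'=n+1-j$ is less than $j$. Keep only
the terms with $j'<i<j$, replace $i$ by $n+1-i$ in them, and use
$w-2a_j=\min\{w,a_j-a_{j'}\}-(a_j-a_{j'})+O(1)$. This gives
\[
E_j\ge\sum_{i=j'}^{j-1}\bigl[\min\{w,a_j-a_i\}-(a_{i+1}-a_i)\bigr]-O(1).
\]
By (\ref{shape}) every bracket is at least $-1$, so $E_j\ge-O(1)$. For $j=n$,
put $g=a_n-a_{n-1}=a_2-a_1+O(1)$. The first bracket is $w-g+O(1)$, and every
minimum is at least $g-1$. Thus we have both
\[
E_n\ge w-g-O(1)\qquad\text{and}\qquad E_n\ge(n-1)g-(n-2)w-O(1).
\]
Adding $n-1$ times the first inequality to the second gives $nE_n\ge w-O(1)$.
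Since $w\ge a_n/n-O(1)$ by (\ref{shape}), this proves (\ref{cusp}).

\emph{Step 4: reduction modulo $\Pi$.}
Let $p\in\PP$ and let $Q$ be non-singular modulo $p$. Call a symmetric matrix
$R$ modulo $p$ \emph{admissible} if $Q^{-1}R$ has eigenvalues $1,\ldots,n$. By
taking eigenspaces, admissible matrices correspond bijectively to ordered
decompositions of ${\mathbb F}_p^n$ into $n$ lines orthogonal for $Q$. Let
$\chi_i=\pm1$ be the quadratic character of $Q$ on the $i$th line.

Non-singular forms over ${\mathbb F}_p$ are classified by dimension and
determinant. So each of the $2^{n-1}$ sign vectors with
$\prod_i\chi_i=\bigl(\frac{\det Q}p\bigr)$ occurs, and belongs to a single orbit
of $\mathrm O(Q)$ with stabilizer of order $2^n$. The order formulae for the
finite orthogonal groups give $|\mathrm O(Q)|\le2p^{N-n}$ for $n\ge3$. It follows
that the proportion of admissible $R$ is at most $p^{-n}$. Since $n\ge3$, it
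also follows that $\chi_1\chi_2$ takes both values equally often on them.

If $(Q,R)$ comes from $(f,\beta)$, then $R$ is admissible, and the $i$th line is
the reduction of the $\mathfrak p_i$-component of $\Lambda$. Therefore
\[
\epsilon_p(\beta)=\Bigl(\frac{f'(1)f'(2)}p\Bigr)\chi_1\chi_2 ,
\]
where the first factor depends only on $p$. Use this formula to define
$\epsilon_p(Q,R)$ for all admissible $R$. Put
$\omega(Q,R)=|t^{-1}\sum_p\epsilon_p(Q,R)|$ if $Q$ is non-singular and $R$ is
admissible modulo every $p\in\PP$, and $\omega(Q,R)=0$ otherwise. For fixed $Q$,
the residues of $R$ modulo the different primes are independent. The average of
$t$ independent uniform signs has mean square $1/t$. So the mean of $\omega(Q,R)$
over $R$ modulo $\Pi$ is at most $\Pi^{-n}t^{-1/2}$.

\emph{Step 5: summation over shapes.}
By Step 2, the pairs $(f,\beta)$ of shape $a$ contribute at most
\[
\Pi^nW^{-N}\kappa_a^{-1}\sum_{(Q,R)\in{\mathcal B}_a}\omega(Q,R)
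\]
to the expression in the lemma. By (\ref{cusp}), their contribution is
$O(\Pi^n2^{-a_n/n^2})$, uniformly in $W$. If $a$ is fixed and $W\to\infty$, the
ranges of all entries of $R$ grow, so $R$ becomes equidistributed modulo $\Pi$.
By Step 4, the upper limit of the contribution is then $O(t^{-1/2}2^{-a_n/n^2})$.
All $a_i$ lie in $[-a_n,a_n]$, so $\sum_a2^{-a_n/n^2}$ converges, and the lemma
follows by dominated convergence.
\end{proof}

Now fix $\PP$ with $t$ so large that $Ct^{-1/2}<c_0/2$. By (\ref{family}) and
Lemma \ref{lemma average}, for all large $W$,
\begin{equation}\label{half}
\Omega(f)<1\text{ for at least half of the polynomials }f\in\F(W).
\end{equation}

\subsection{From polynomials to designs}

\begin{lemma}\label{lemma realize}
There is a positive integer $u\equiv1\pmod m$, independent of $W$ and $f$, such
that every $f\in\F(W)$ with $\Omega(f)<1$ is the characteristic polynomial of a
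matrix in $u^{-1}\M$.
\end{lemma}
\begin{proof}
Let $\Upsilon$ consist of $\infty$ and the primes dividing $m$. For each
$\nu\in\Upsilon$ there is a self-adjoint operator $M_\nu$ on $V_\nu$ with
characteristic polynomial $f$. For $\nu=\infty$ this holds because the roots of
$f$ are real. For $\nu=q$ it holds with $M_q\in\M_q$, by the choice of $m_1$.

As $f$ has distinct roots, we can identify $V_\nu$ with $K_\nu=K\otimes\Q_\nu$ so
that $M_\nu$ becomes $\theta$. Since $\theta$ is self-adjoint, the inner product
of $\xi$ and $\eta$ becomes a linear function of $\xi\eta$. It is therefore
$Q_{\alpha_\nu}$ for some $\alpha_\nu\in K_\nu^*$. By (\ref{det}),
$\Nm\alpha_\nu$ equals $d=(-1)^{n(n-1)/2}v$ up to a square in $\Q_\nu^*$.

\emph{Step 1: a global element.}
Define a character of $\Sel(f)$ by
\[
\psi(\beta)=\prod_{\nu\in\Upsilon}\ \prod_{\mathfrak q\mid\nu}
(\alpha_\nu,\beta)_{\mathfrak q}.
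\]
Suppose that a rational number $c$ represents a class in $\Sel(f)$. Above each
prime $q\nmid m$ there is an unramified prime of $K$, since otherwise $\Delta(f)$
would have $q$-adic valuation at least $n/2>1$. So $c$ has even valuation at $q$,
and $(d,c)_q=1$. By Hilbert reciprocity,
\[
\psi(c)=\prod_{\nu\in\Upsilon}(\Nm\alpha_\nu,c)_\nu
=\prod_{\nu\in\Upsilon}(d,c)_\nu=1 .
\]
Also $\epsilon_p(c)=(p,c)_p^2=1$ for $p\in\PP$. Consequently
\[
\frac1t\sum_{p\in\PP}\ \sum_{\beta\in\Sel(f)}\psi(\beta)\epsilon_p(\beta)
\ge1-\Omega(f)>0,
\]
so the character $\psi\epsilon_p$ is trivial for some $p\in\PP$.

Let $z$ be the idele of $K$ equal to $\alpha_\nu$ above each $\nu\in\Upsilon$, to
$p$ at $\mathfrak p_1$ and $\mathfrak p_2$, and to $1$ elsewhere. Let $J$ be the
idele group. By class field theory, the characters of the finite group
\[
J\Big/K^*J^2\prod_{\mathfrak q\nmid m\infty}O_{K,\mathfrak q}^*
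\]
are exactly the maps $\prod_{\mathfrak q}(\,\cdot\,,\beta)_{\mathfrak q}$ with
$\beta\in\Sel(f)$. Their values at $z$ are $\psi(\beta)\epsilon_p(\beta)=1$, so
$z$ is trivial in this group. Hence there is an $\alpha\in K^*$ which equals
$\alpha_\nu$ up to a square for every $\nu\in\Upsilon$, and whose valuation at a
prime not dividing $m$ is odd exactly at $\mathfrak p_1$ and $\mathfrak p_2$.

\emph{Step 2: the space $(K,Q_\alpha)$ is isometric to $V$.}
The rational number $\Nm\alpha/d$ is positive and has even valuation at every
prime. It is thus a square, so the two spaces have the same determinant up to
squares. They are isometric at each $\nu\in\Upsilon$.

Choose a fractional ideal $\mathfrak a$ such that $\alpha\mathfrak a^2$ agrees
with $\mathfrak p_1\mathfrak p_2$ at all primes not dividing $m$. For $q\nmid m$,
the form $Q_\alpha$ is integral on $\mathfrak a_q$. Its determinant there has
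valuation $0$ if $q\ne p$, and $2$ if $q=p$. So for $q\nmid mp$ both spaces
contain unimodular lattices, and have trivial Hasse invariant because $q$ is odd.
By the product formula their Hasse invariants agree at $p$ as well. The
Hasse--Minkowski theorem now gives the isometry.

\emph{Step 3: denominators.}
For $q\mid m$, let $g_q:(K_q,Q_\alpha)\to V_q$ be an isometry carrying $\theta$
to $M_q$. Let $\Lambda\subset K$ be the lattice with
$\Lambda_q=g_q^{-1}\Lambda_{0,q}$ for $q\mid m$, and $\Lambda_q=\mathfrak a_q$
otherwise. It satisfies $\theta\Lambda\subseteq\Lambda$, and it is integral and
positive definite, with determinant $vp^2$. As $\PP$ is finite, such lattices
fall into finitely many isometry classes. We may therefore identify
$(K,Q_\alpha)$ with $V$ so that $\Lambda$ belongs to a finite list independent of
$f$ and $W$.

Now $\theta$ is a self-adjoint operator $M$ on $V$, and $g_q\in\mathrm O(V_q)$
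satisfies $g_qMg_q^{-1}\in\M_q$. A transposition of two treatments has
determinant $-1$ on $V$ and preserves $\Lambda_0$ and $\M$. Composing with it
where necessary, we may assume that $g_q\in\mathrm{SO}(V_q)$.

In the group $\prod_{q\mid m}\mathrm{SO}(V_q)$, the tuples whose conjugation
action preserves each $\M_q$ form an open subgroup $U$. For each $\Lambda$ in the
list, the tuples carrying each $\Lambda_q$ onto $\Lambda_{0,q}$ form a compact
set, which meets only finitely many cosets $Ug$. Every such coset contains an
element of $\mathrm{SO}(V)$: write the components of $g$ as products of the same
number of reflections, and approximate the reflecting vectors by rational ones.

So there is a $\gamma\in\mathrm{SO}(V)$, from a finite set independent of $f$ and
$W$, such that $M'=\gamma M\gamma^{-1}$ lies in $\M_q$ for all $q\mid m$. The
operator $M'$ maps one of the finitely many lattices $\gamma\Lambda$ into itself.
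Hence $M'\in u^{-1}\M$ for a fixed positive integer $u$. Since $M'\in\M_q$ for
$q\mid m$, we may take $u$ prime to $m$. Replacing $u$ by a power, we get
$u\equiv1\pmod m$.
\end{proof}

\begin{proposition}\label{proposition spectra}
Let $2\le k\le v-2$. There is a $c=c(v,k)>0$ such that, for all large $b$, the
connected binary designs with $v$ treatments and $b$ blocks of size $k$ have at
least $cb^{N-1}$ different Laplacian spectra.
\end{proposition}
\begin{proof}
It suffices to treat $b$ in one residue class $b_0$ modulo $\binom vk$. The
discriminant is a non-zero polynomial function on $\M\otimes\Q$, so it does not
vanish on the whole of a coset $b_0L_B+m\M$. Choose $M_0$ in this coset with
distinct eigenvalues on $V$. Then $\tr M_0\equiv bk(k-1)\pmod m$.

Let $W=\varepsilon b$, with $\varepsilon>0$ to be chosen. By (\ref{family}),
(\ref{half}) and Lemma \ref{lemma realize}, there are at least $c'W^N$ matrices
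$M\in u^{-1}\M$ with different characteristic polynomials in $\F(W)$, for some
$c'>0$. Their traces are integers in $[-nW,nW]$, congruent to $bk(k-1)$ modulo
$m$. Keep only those with the most frequent trace. At least $c'W^{N-1}/(3n)$
remain, and they all give the same integer
\[
z=\frac{bk(k-1)-u\tr M}m=\frac b{\binom vk}+O(W).
\]
Expanding in a fixed basis of $\M$, we can write $uM=\sum_Bz_BL_B$, over all
$k$-subsets $B$, with integers $z_B=O(W)$. If $\varepsilon$ is small enough, all
the numbers $z+z_B$ are positive.

Take each $B$ as a block $z+z_B$ times. This design is connected. Its Laplacian
matrix $uM+z\sum_BL_B$ has trace $bk(k-1)$, so it has $b$ blocks. As $\sum_BL_B$
is a scalar on $V$, different matrices $M$ give different spectra.
\end{proof}

\subsection{Late changes of order}

\begin{theorem}\label{Theorem general}
Let $2\le k\le v-2$. There is a $c=c(v,k)>0$ with the following property. For
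every sufficiently large $b$ there are connected designs with Laplacian matrices
$L'\prec L$ in $\Lam(v,b,k)$, and a number $y_*\ge cb^{v-1}$, such that
\begin{enumerate}
\item $D(y,L')>D(y,L)$ for $0\le y<y_*$, and $D(y,L')<D(y,L)$ for $y>y_*$;
\item $A(y,L')>A(y,L)$ for $0\le y\le\frac{v-1}{v-2}\,y_*$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $Y$ be an integer with $bk^2\le Y\le2bk^2$. Every design has
$0\le S_j\le S_1^j<Y^j$, so $(S_2,\ldots,S_n)$ lies in a box of $Y^{N-1}$ integer
points. By Proposition \ref{proposition spectra}, connected designs occupy at
least a proportion $\eta=\eta(v,k)>0$ of these points. Fix an integer $h>4/\eta$,
and choose $Y$ divisible by $h$.

Cut the box into slabs by fixing $\lfloor S_{n-1}/h\rfloor$ and all $S_j$ with
$j\le n-2$. Cut each slab into $h^2$ cells of equal size, according to
\[
i=S_{n-1}\bmod h,\qquad j=\lfloor hS_n/Y^n\rfloor\qquad(0\le i,j<h).
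\]
Some slab has at least $\eta h^2>4h$ occupied cells. Since $i+j$ takes only
$2h-1$ values, three of these cells have the same value of $i+j$. The two outer
ones, $(i,j)$ and $(i',j')$, satisfy $i-i'=j'-j\ge2$. Matrices $L$ and $L'$ from
these two cells agree in $S_1,\ldots,S_{n-2}$, while
\[
0<e:=S_{n-1}(L)-S_{n-1}(L')<h,\qquad g:=S_n(L')-S_n(L)>Y^n/h .
\]
Thus $L'\prec L$, and $D(y,L)-D(y,L')=ev(y-y_*)$ with $y_*=g/(ev)>Y^n/(vh^2)$.
This proves the first statement.

The derivative of $F(y)=1+ev(y-y_*)/D(y,L')$ has the sign of
\[
1-(y-y_*)\sum_{i=1}^n\frac v{vy+\rho_i'} .
\]
This is positive for $0\le y\le y_*$. For $y>y_*$ it exceeds $1-n(y-y_*)/y$,
which is non-negative when $y\le ny_*/(n-1)$. The second statement follows from
(\ref{ratio}).
\end{proof}

\begin{corollary}\label{corollary exact}
For fixed $v$ and $k$ with $2\le k\le v-2$, each of the following is
$\Theta(b^{v-1})$ as $b\to\infty$: the threshold $y_0^A(v,b,k)$; the threshold
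$y_0^D(v,b,k)$; and the least value of $y$ beyond which the $A$- and $D$-criteria
rank $\Lam(v,b,k)$ in the same way.
\end{corollary}
\begin{proof}
The upper bounds follow from Corollary \ref{corollary upper} and the lower bounds
from Theorem \ref{Theorem general}. For the last quantity, note that the two
criteria rank $L$ and $L'$ oppositely when $y_*<y\le\frac{v-1}{v-2}y_*$.
\end{proof}

For $k=v-1\ge3$ there are only $O(b^{v-1})$ designs, so Proposition
\ref{proposition spectra} does not hold. We do not determine the order of the
thresholds in that case.

\section{The $A$- and $D$-thresholds for BIBD-extended RGDs}\label{RGD}

The lower bound of Section \ref{general} uses the fact that the concurrences of a
design can differ by a constant multiple of $b$. In an RGD they differ by at most
one, and we need a different source of large coefficients.

Consider a cycle of length at least $3$ with real weights on its edges. Expanding
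the determinant shows that the characteristic polynomial of its weighted
adjacency matrix is
\begin{equation}\label{cycle}
\Phi(s)-2\prod(\text{weights}),
\end{equation}
where the monic polynomial $\Phi$ depends only on the squares of the weights.
Changing the sign of one edge therefore changes only the constant term. We will
set a sign change on a cycle with weights $\pm1$ against a sign change on a cycle
with one more vertex and large weights. The shorter cycle decides the stable
order, but the longer one dominates until $s$ is comparable with the product of
its weights. Hadamard matrices allow us to simulate the large weights without
adding vertices.

A \emph{signed adjacency matrix} is a symmetric $(0,\pm1)$-matrix with zero
diagonal. Its \emph{support} is the graph of its non-zero entries.

\begin{lemma}\label{lemma Hadamard}
Let $h\ge2$ be a power of $2$ and let $t$ be a positive multiple of $h$. Put
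$\ell=4t+1$ and $P=h^t$. There are two signed adjacency matrices of order $\ell$
with characteristic polynomials $\Psi(s)-2P$ and $\Psi(s)+2P$, for some polynomial
$\Psi$. They have the same support, which is connected and has all degrees
between $2$ and $h+1$.
\end{lemma}
\begin{proof}
Take the cycle with vertices $a_1,b_1,c_1,d_1,\ldots,a_t,b_t,c_t,d_t,e$, in this
order. Give the edges $a_ib_i$ and $c_id_i$ weight $\sqrt h$, the edge $ea_1$
weight $\pm1$, and all other edges weight $1$. The product of the weights is
$\pm P$, so (\ref{cycle}) gives the two characteristic polynomials.

Let $H$ be the block diagonal matrix formed from $t/h$ Hadamard matrices of order
$h$, so that $H/\sqrt h$ is orthogonal. Group the vertices by letter, and
conjugate by $\diag(I_t,H/\sqrt h,H/\sqrt h,I_t,1)$. The $(a,b)$, $(b,c)$ and
$(c,d)$ blocks become $H$, $I_t$ and $H^T$, and the edges $d_ia_{i+1}$, $d_te$
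and $ea_1$ are unchanged. In the resulting signed adjacency matrix $e$ has degree
$2$ and every other vertex has degree $h+1$. The $4h$ vertices belonging to one
Hadamard block induce a connected graph, and the unchanged edges link these
graphs to each other and to $e$.
\end{proof}

To remove the signs we use $2$-lifts, whose spectra are described by Bilu and
Linial \cite{BL06}. We then complete the degrees in a way that does not depend on
the signs.

\begin{lemma}\label{lemma lift}
Let $v\ge36$ and $3\le\delta\le v/2$, with $v\delta$ even. Let $\Sigma$ and
$\Sigma'$ be signed adjacency matrices of order at most $v/6$ with the same
support. Suppose that its degrees lie between $2$ and $\delta$, and that each of
its components has a vertex of degree $2$. Then there are connected simple
$\delta$-regular graphs on $v$ vertices whose adjacency matrices become
$\Sigma\oplus E$ and $\Sigma'\oplus E$, for some matrix $E$, after the same
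orthogonal change of basis. The all-$1$ vector lies in the summand on which $E$
acts.
\end{lemma}
\begin{proof}
Let $U$ index the rows of $\Sigma$, and let $d_u$ be the degree of $u\in U$ in the
support. Take two vertices $u^+,u^-$ for each $u\in U$, and a set $Z$ of $v-2|U|$
further vertices. Then $|Z|\ge2v/3\ge4|U|$. If $\Sigma_{uw}=1$, add the edges
$u^+w^+$ and $u^-w^-$. If $\Sigma_{uw}=-1$, add $u^+w^-$ and $u^-w^+$.

Going cyclically through $Z$, assign to each $u$ the next $\delta-d_u$ vertices,
and join each of them to both $u^+$ and $u^-$. Now $u^+$ and $u^-$ have degree
$\delta$. The numbers of times that the vertices of $Z$ are used differ by at
most one, and are at most $\lceil\delta/4\rceil\le(\delta-1)/2$. So the degrees
still missing on $Z$ lie in $\{a,a+2\}$, for some $a$ with $1\le a\le\delta$.
Their sum is even, because $|Z|\delta$ is even, and it is at least
$|Z|\delta-2|U|(\delta-2)\ge2|Z|$.

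By \cite{ZZ92}, a sequence of integers in $[a,a']$, where $a\ge1$, is the degree
sequence of a simple graph if its sum is even and its length is at least
$(a+a'+1)^2/(4a)$. Here $(2a+3)^2/(4a)\le a+6\le|Z|$, so some simple graph on $Z$
supplies the missing degrees. We may take it to be connected. Indeed, it has a
cycle and no isolated vertices, so if it is disconnected we can exchange ends
between an edge on a cycle and an edge of another component. This reduces the
number of components.

The resulting graph on $v$ vertices is simple and $\delta$-regular. It is
connected, because paths in the support lift, and both copies of a vertex with
$d_u=2$ are joined to $Z$. Construct the second graph from $\Sigma'$, with the
same edges at $Z$. On the vectors that change sign under the exchange
$u^+\leftrightarrow u^-$, the two adjacency matrices act as $\Sigma$ and
$\Sigma'$. On the vectors fixed by the exchange, their action does not depend on
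the signs.
\end{proof}

\begin{theorem}\label{Theorem RGD}
Let $v\ge5000$, let $v\delta$ be even, and suppose that
$\delta_*=\min\{\delta,v-1-\delta\}\ge3$. There are connected simple
$\delta$-regular graphs $\G$ and $\G'$ on $v$ vertices such that
$L_{\G'}\prec L_\G$, but
\[
A(x,L_{\G'})>A(x,L_\G)\quad\text{and}\quad D(x,L_{\G'})>D(x,L_\G)
\qquad\text{for }1\le x\le\frac{\delta_*^{\,v/200}}{4v}.
\]
Hence $x_0^A(v,\delta)$ and $x_0^D(v,\delta)$ lie between
$\delta_*^{\,v/200}/(4v)$ and $\delta_*^{\,v-1}$.
\end{theorem}
\begin{proof}
Let $h$ be the largest power of $2$ not exceeding $\min\{\delta_*-1,v/50\}$, and
let $t$ be the largest multiple of $h$ not exceeding $v/50$. Then $h\ge2$ and
$h\ge\min\{\delta_*/2,v/100\}$. Since $v/100\ge\sqrt{v/2}$, it follows that
$h\ge\sqrt{\delta_*}$. Also $t\ge v/100$, so
\[
P=h^t\ge\delta_*^{\,v/200}.
\]
Put $\ell=4t+1$. By (\ref{cycle}), the cycle of length $\ell-1$ has signed
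adjacency matrices with characteristic polynomials $\Phi+2$ and $\Phi-2$. Taking
direct sums with the matrices of Lemma \ref{lemma Hadamard}, we obtain $\Sigma$
and $\Sigma'$ of order $8t+1\le v/6$, with the same support and with
characteristic polynomials
\[
(\Phi+2)(\Psi-2P)\qquad\text{and}\qquad(\Phi-2)(\Psi+2P).
\]

If $\delta=\delta_*$, let $\G$ and $\G'$ be the graphs given by Lemma
\ref{lemma lift}, and put $s=vx+\delta$. Otherwise apply the lemma to $-\Sigma$
and $-\Sigma'$ with degree $\delta_*$, let $\G$ and $\G'$ be the complements, and
put $s=vx+\delta+1$. These complements are connected because $\delta>(v-1)/2$,
and the summands in which they differ are $\Sigma-I$ and $\Sigma'-I$. In both
cases the common factors cancel, and
\[
F=\frac{D(x,L_\G)}{D(x,L_{\G'})}=\frac{(\Phi+2)(\Psi-2P)}{(\Phi-2)(\Psi+2P)}
=1+\frac{4(\Psi-P\Phi)}{(\Phi-2)(\Psi+2P)},
\]
with all polynomials evaluated at $s$. Both $\Phi$ and $\Psi$ are monic, and
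$\deg\Psi=\deg\Phi+1$. So $F>1$ for large $x$, which means that
$L_{\G'}\prec L_\G$.

Now let $1\le x\le P/(4v)$. Then $4\ell\le v\le s<2vx\le P/2$, and in particular
$(1-2/s)^\ell\ge1/2$. The roots of $\Phi\pm2$ lie in $[-2,2]$, so
\[
\Phi\pm2\ge(s-2)^{\ell-1},\qquad 0<\frac{\Phi'}{\Phi-2}\le\frac\ell{s-2}.
\]
The roots of each of $\Psi\pm2P$ are real, are at most $h+1<s$, and have sum
zero. The inequalities between the arithmetic, geometric and harmonic means give
\[
0<\Psi\pm2P\le s^\ell,\qquad\frac{\Psi'}{\Psi-2P}\ge\frac\ell s .
\]
Hence $P\Phi\ge Ps^{\ell-1}/2>s^\ell\ge\Psi$, so that $F<1$. Moreover,
\begin{align*}
\frac d{ds}\log F
&=\frac{4P}{\Psi+2P}\cdot\frac{\Psi'}{\Psi-2P}-\frac4{\Phi+2}\cdot\frac{\Phi'}{\Phi-2}\\
&\ge\frac{4P\ell}{s^{\ell+1}}-\frac{4\ell}{(s-2)^\ell}
\ \ge\ \frac{4\ell(P-2s)}{s^{\ell+1}}\ >\ 0 .
\end{align*}
By (\ref{ratio}), $\G'$ is strictly better on both criteria. The upper bound in
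the last statement is Corollary \ref{corollary upper}.
\end{proof}

We have not tried to optimize the constant $1/200$. Even so, for cubic graphs on
$5000$ vertices the theorem gives thresholds above $4\cdot10^7$, where the
pattern seen in small cases would give at most $4$. For
$\delta=2\lfloor v/4\rfloor$ it shows that the thresholds are $v^{\Theta(v)}$, so
no bound of the form $C^v$ holds for all degrees.

When $k=2$, every regular graph gives an RGD for every integer $x\ge0$. For
larger blocks we have to check that designs exist before the order changes. An
RGD with block size $k$ and degree $\delta$ can exist only if, for some integer
$\lambda$,
\begin{equation}\label{admissible}
(k-1)\mid\lambda(v-1)+\delta\qquad\text{and}\qquad
k(k-1)\mid v\bigl(\lambda(v-1)+\delta\bigr).
\end{equation}

\begin{corollary}\label{corollary k}
Fix $k\ge2$. Let $v$ be sufficiently large, and let $3\le\delta\le v-4$ satisfy
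(\ref{admissible}) for some integer $\lambda$. Then there are two RGDs of degree
$\delta$, with $v$ treatments and the same number $b=O_k(v^{2k})$ of blocks of
size $k$, whose Laplacian matrices satisfy $L'\prec L$ and
\[
A(y,L')>A(y,L)\quad\text{and}\quad D(y,L')>D(y,L)
\qquad\text{for }0\le y\le\frac{\delta_*^{\,v/200}}{8v}.
\]
\end{corollary}
\begin{proof}
Put $c=k(k-1)$. We may assume that $1\le\lambda\le c$. Condition
(\ref{admissible}) implies that $v\delta$ is even, so Theorem \ref{Theorem RGD}
provides graphs $\G$ and $\G'$. By Theorem \ref{GJW},
$L_\G+\lambda L_{K_v}=\sum_Bz_BL_B$ with integers $z_B$.

Replace each $z_B$ by its least non-negative residue modulo $c$. The error is $c$
times an integer combination of Laplacian matrices of single edges, with
coefficients $O_k(v^{k-2})$. By Theorem \ref{GJW} for $k+2$ treatments, $c$ times
the Laplacian matrix of an edge is an integer combination of the $L_B$ with
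coefficients $O_k(1)$. Correcting the error edge by edge, we obtain a
representation with all $z_B=O_k(v^k)$. Do the same for $\G'$.

Adding one integer of size $O_k(v^k)$ to all coefficients in both representations
makes them non-negative. This gives RGDs for $\G$ and $\G'$ with the same
concurrence $x$, where $1\le x=O_k(v^{2k-2})$, and hence with $O_k(v^{2k})$
blocks. For large $v$ we have $x\le\delta_*^{\,v/200}/(8v)$, so Theorem
\ref{Theorem RGD} applies to $x+y$.
\end{proof}

\end{document}
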